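# DIMERS AND THE BAND CENTER SINGULARITY OF FINITE RANDOM HOPPING LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the mean density of states of a fixed finite lattice with independent Gaussian or box distributed hopping, real ($\beta=1$) or complex ($\beta=2$). For every bipartite lattice with at least one bond we prove that $\rho(E)\sim C|E|^{\beta k-1}\ln^{\ell-1}(1/|E|)$ as $E\to0$, and we express the integers $k$ and $\ell$ through dimer configurations. Lattices of $N\times N$ matrices are included for every finite $N$. For non-bipartite lattices without exact zero modes, we find the singularity for complex hopping. For real hopping on these lattices we decide when it is $|E|^{-1/2}$ times a power of the logarithm, and we find that power.

## 1. Introduction

Random matrices with a prescribed pattern of zeros have lately appeared in several fields, from diluted hopping models to regression [2-4]. An early example is the lattice of matrices with off-diagonal disorder studied by Hikami and Zee [1]; see also [5].

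Besides their $1/N$ expansion, Hikami and Zee computed the density of states of small lattices numerically. A real chain of ten sites showed a divergence at $E=0$, which they found compatible with $1/E$. A complex chain of twelve sites showed a finite first peak. In two dimensions the real case again appeared divergent, and the complex case did not. These lattices are finite, so the Dyson singularity of the infinite chain [6] cannot describe them at the smallest energies.

In this paper we ask what the singularity of a given finite lattice is, and which property of the lattice determines it. We take independent Gaussian or box distributed matrix elements, and let $E\to0$ with the lattice and $N$ fixed.

For bipartite lattices we give a complete answer for the two exponents (Theorem 1). Suppose first that the lattice has a dimer covering. Then the density for real hopping diverges exactly when some bond belongs to no dimer covering, and the divergence is a power of $\ln(1/|E|)$. For the ten-site chain of [1] it is the fourth power. For a two-dimensional rectangle with an even number of sites the density is finite. When there is no dimer covering, higher powers of $|E|$ can occur, and the logarithm is then counted by families of disjoint paths.

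For non-bipartite lattices we assume that there are no exact zero modes (Theorem 2). Complex hopping can then give a logarithmic divergence, and real hopping can give $|E|^{-1/2}$. For one class of real non-bipartite lattices we obtain only an upper bound.

The closest earlier work is that of Krüger and Renfrew [2], who take $N\to\infty$ first. They find a power singularity whose exponent is fixed by the longest chain in an order defined by the zero pattern. The Dulmage-Mendelsohn order plays the same role below. At finite size, the power of $|E|$ is classical for a full rectangular matrix [7], and logarithms occur in the exact solution for products of Ginibre matrices [8]. The estimates of [9] on small singular values control the dependence on the size under connectivity assumptions, but they do not give the exponents of an arbitrary pattern. Our Lemma 2 is an elementary counterpart, for determinants, of the theorem that irreducible square-free polynomials have rational singularities [10].

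In section two we introduce the blocks of a pattern and reduce the problem to estimates up to constant factors. Section three treats the determinants of the blocks and ratios of determinants. Bipartite lattices are solved in section four, where we also compare with [1]. Section five deals with non-bipartite lattices.

## 2. Dimer formulation of off-diagonal disorder

Let $\Gamma$ be a finite graph with at least one bond. The Hamiltonian has elements $H_{ij}=\overline{H_{ji}}$, which vanish unless $ij$ is a bond. They are real for $\beta=1$ and complex for $\beta=2$. A loop $ii$ is allowed and carries a real site energy.

The real coordinates of $H$ are independent. Either all of them are centered Gaussian variables, or all are uniform on intervals symmetric about zero (the box distribution). Their widths are arbitrary positive numbers. A lattice of matrices is the special case in which each site is replaced by $N$ orbitals, and each bond by all bonds between the corresponding orbitals.

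Let $\mathcal N(\varepsilon)$ be the mean number of eigenvalues in $(0,\varepsilon)$. Since $H$ and $-H$ have the same law, the density of nonzero eigenvalues is

$$\rho(E)=\frac{1}{|\Gamma|}\,\mathcal N'(|E|), \tag{2.1}$$

where $|\Gamma|$ is the size of $H$. Let $H^+$ be the Moore-Penrose inverse. Then $s=1/\|H^+\|$ is the smallest modulus of a nonzero eigenvalue, and

$$\tfrac12 P(s<\varepsilon)\le \mathcal N(\varepsilon)\le|\Gamma|\,P(s<\varepsilon). \tag{2.2}$$

All constants below are positive and may depend on the lattice and the widths. The sign $\asymp$ denotes upper and lower bounds with such constants.

**Blocks.** The *pattern* of a matrix is the set of its allowed positions. A *matching*, or dimer configuration, is a set of allowed positions with no two in the same row or column.

Let $Q$ be a square matrix whose pattern has a perfect matching, and permute the columns to bring this matching to the diagonal. Draw an arrow $i\to j$ for each allowed position $(i,j)$. The strongly connected components are the *blocks*. We write $b\le c$ if a directed path leads from the block $b$ to the block $c$.

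We use the following classical facts [11]. The rows and columns of the blocks, and their order, do not depend on the matching chosen. The matrix is block triangular, so that $\det Q=\pm\prod_b\det Q_b$. Each $Q_b$ has three properties:

1. Every nonempty proper set of $q$ columns meets at least $q+1$ rows.
2. Every cofactor is a nonzero polynomial in the allowed entries.
3. The determinant is an irreducible polynomial over $\mathbb C$ (Frobenius).

Let $J$ be a nonempty set of columns. A matching which covers exactly the columns outside $J$ consists of cycles and of $|J|$ disjoint directed paths starting in $J$. A path may be a single point. Conversely, any such family of paths can be completed to a matching by diagonal positions.

We say that a matching *breaks* a block if it does not contain a perfect matching of that block. Cycles stay inside blocks, so the broken blocks are exactly those visited by the paths. We define

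$$\ell(J)=\text{the largest number of blocks visited by }|J|\text{ disjoint paths starting in }J. \tag{2.3}$$

The *depth* of $Q$ is $\max_j\ell(\{j\})$. It is the number of blocks in a longest chain $b_1<\dots<b_\ell$.

**Reduction to orders of magnitude.** We put

$$\phi_{a,\ell}(\delta)=\delta^a\,[\ln(2+1/\delta)]^{\ell-1},\qquad a>0. \tag{2.4}$$

A nonnegative random variable $x$ has *type* $(a,\ell)$ if $P(x<\delta)\asymp\phi_{a,\ell}(\delta)$ for $0<\delta\le1$. Our variables will be homogeneous functions of the matrix elements, of positive degree. By scaling, their type is the same for the uniform measure on any bounded neighborhood of the origin.

Two rules for independent bounded variables $x,y$ will be used repeatedly.

* If $x$ and $y$ have types $(a,\ell)$ and $(a,\ell')$, then $xy$ has type $(a,\ell+\ell')$. The upper bounds alone imply the upper bound. Indeed, type $(a,\ell)$ means that $x$ lies stochastically between two multiples of $(u_1\cdots u_\ell)^{1/a}$, where the $u_i$ are independent and uniform on $(0,1)$.
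* If $P(x<\delta)\le C\phi_{a,\ell}(\delta)$ and $\langle y^{-a}\rangle<\infty$, then $P(xy<\delta)\le C'\phi_{a,\ell}(\delta)$. This follows by conditioning on $y$.

**Lemma 1.** *If $s$ has type $(a,\ell)$ for the box distribution, then for both distributions*

$$\rho(E)\sim C|E|^{a-1}\ln^{\ell-1}(1/|E|)\qquad(E\to0). \tag{2.5}$$

*If only $P(s<\varepsilon)=O(\varepsilon^a)$ is known, then $\rho(E)=O(|E|^{a-1})$.*

*Proof.* For the uniform measure on a box or an ellipsoid, $\mathcal N(\varepsilon)$ is a sum of volumes of bounded semialgebraic families. By the theorem of Comte, Lion and Rolin [12], such a volume is a polynomial in globally subanalytic functions of $\varepsilon$ and their logarithms. For small $\varepsilon$ it is therefore a polynomial in $\ln\varepsilon$ whose coefficients are convergent Puiseux series. It has a leading term $C\varepsilon^a\ln^{\ell-1}(1/\varepsilon)$ and may be differentiated term by term. Equation (2.2) identifies, or bounds, the exponents. If $d$ is the number of real coordinates, then $\mathcal N(\varepsilon)\ge c\varepsilon^d$, so $a\le d$.

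A Gaussian $H$ has the law of $rH_0$, where $H_0$ is uniform in an ellipsoid and $r$ is independent with density $w(r)\propto r^{d+1}e^{-r^2/2}$. Let $\mathcal N_0$ be the counting function of $H_0$. Then

$$\varepsilon\,\mathcal N'(\varepsilon)=\int_0^\infty \mathcal N_0(\varepsilon/r)\,(rw(r))'\,dr\sim a\,\langle r^{-a}\rangle\,\mathcal N_0(\varepsilon) \tag{2.6}$$

by dominated convergence. ∎

From now on the matrix elements have the box distribution, unless we say otherwise. In particular they are bounded.

## 3. Block determinant analysis

In this section all allowed entries are independent, and no Hermitian symmetry is imposed. We write $\operatorname{vol}X=\sqrt{\det X^\dagger X}$, with the value $1$ if $X$ has no columns.

We first show that a single block produces no logarithm.

**Lemma 2.** *If $Q$ is a single block, then $P(|\det Q|<\delta)\le C\delta^\beta$. If every nonempty set of $q$ columns of a rectangular matrix $T$ meets more than $q$ rows, then $\langle(\operatorname{vol}T)^{-\beta}\rangle<\infty$.*

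*Proof.* The box density is bounded by a multiple of the standard Gaussian density, so we may use the latter. Let $Q$ have size $n\ge2$, the case $n=1$ being clear. For a vector $v$, let $|v|_i$ be the norm of its restriction to the columns allowed in row $i$.

Let $Q'$ consist of the first $n-1$ rows. Let $V$ be the product of its singular values and $v_0$ a unit null vector. Then $|\det Q|=V\,|(Qv_0)_n|$, and integration over the last row gives

$$P(|\det Q|<\delta)\le C\delta^\beta\,\big\langle V^{-\beta}|v_0|_n^{-\beta}\big\rangle. \tag{3.1}$$

Laplace's method on the unit sphere gives

$$V^{-\beta}|v_0|_n^{-\beta}\le C\liminf_{\eta\to0}\ \eta^{-\beta(n-1)}\int_{|v|=1}|v|_n^{-\beta}\,e^{-|Q'v|^2/\eta^2}dv .$$

The average over row $i$ contributes at most $C(\eta/|v|_i)^\beta$. By Fatou's lemma,

$$\big\langle V^{-\beta}|v_0|_n^{-\beta}\big\rangle\le C\int_{|v|=1}\prod_{i=1}^n|v|_i^{-\beta}\,dv. \tag{3.2}$$

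We divide the sphere into sectors, as for a Feynman integral [13]. Consider the sector $|v_1|\ge\dots\ge|v_n|$, and put $t_q=|v_q|/|v_{q-1}|$ for $q\ge2$. After integration over the phases, the measure is at most

$$C\prod_{q\ge2}t_q^{\beta(n-q+1)}\,\frac{dt_q}{t_q}.$$

In the integrand, a factor $t_q^{-\beta}$ arises from each row which meets none of the first $q-1$ columns. By property 1 there are at most $n-q$ such rows. The sector thus contributes at most $C\prod_q\int_0^1t_q^{\beta-1}dt_q<\infty$. The other sectors are treated in the same way.

For the second statement, complete $T$ to a square matrix by full Gaussian columns. The new pattern has property 1, which is all that we used. The modulus of its determinant is $\operatorname{vol}T\cdot|\det G|$, where $G$ is a full square Gaussian matrix independent of $T$. Since $P(|\det G|<x)\ge cx^\beta$ for $x\le1$, the first statement bounds $\langle(\operatorname{vol}T)^{-\beta}\,1_{\operatorname{vol}T>\delta}\rangle$ uniformly in $\delta$. ∎

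For lower bounds we need a matrix in which several blocks are singular while a given minor is not.

**Lemma 3.** *Let $Q$ be square with a perfect matching. Let $\mu$ be any matching, $f$ the minor on the rows and columns which it covers, and $B$ a set of blocks broken by $\mu$. Let $Z$ be the complex linear space of matrices with the pattern of $Q$ in which every $Q_b$, $b\in B$, has zero row sums and zero column sums. Then at a generic point of $Z$, the minor $f$ and all cofactors of the $Q_b$, $b\in B$, are nonzero.*

*Proof.* The variety $\{\det Q_b=0,\ b\in B\}$ is irreducible, by property 3 and because the blocks involve different variables. It contains the zero-one matrix of $\mu$, at which $f=\pm1$. A cofactor of $Q_b$ is nonzero and has lower degree than $\det Q_b$, so it does not vanish identically on this variety either. Hence there is a point of the variety at which none of these polynomials vanishes.

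At that point the adjugate of each $Q_b$, $b\in B$, has rank one and no zero entry. The left and right null vectors of $Q_b$ therefore have no zero component. We rescale the rows and columns of $Q$ to make all these components equal to one. This gives a point of $Z$, and it multiplies every minor by a nonzero number. ∎

The real matrices in $Z$ span $Z$ over $\mathbb C$. We can therefore choose such a point real and, by scaling, inside the box. At this point the functions $\det Q_b$, $b\in B$, vanish. Their gradients are nonzero and they depend on disjoint sets of variables. **They can thus be used as part of a local coordinate system.**

We now consider a ratio of determinants. Let $Q_{-J}$ be $Q$ without the columns $J$, and put

$$R_J=\frac{|\det Q|}{\operatorname{vol}Q_{-J}}. \tag{3.3}$$

**Lemma 4.** *If $Q$ is square with a perfect matching and $J$ is nonempty, then $R_J$ has type $(\beta,\ell(J))$.*

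*Proof.* By the Cauchy-Binet formula, $(\operatorname{vol}Q_{-J})^2$ is the sum of the squared moduli of the maximal minors of $Q_{-J}$. Each minor is a signed sum over matchings. We group together the matchings which have the same set $B$ of broken blocks and which agree outside the unbroken blocks. The sum over one group is a bounded monomial times $\prod_{b\notin B}\det Q_b$. Hence

$$\frac1{R_J}\le C\sum_B\ \prod_{b\in B}\frac1{|\det Q_b|}, \tag{3.4}$$

where $B$ runs over the sets of blocks visited by disjoint paths starting in $J$. The blocks are independent and $|B|\le\ell(J)$. Lemma 2 and the first product rule give the upper bound.

For the lower bound, take a matching which breaks a set $B$ of $\ell(J)$ blocks. Near the point given by Lemma 3, $\operatorname{vol}Q_{-J}$ is bounded below, so that $R_J\le C\prod_{b\in B}|\det Q_b|$. The factors are moduli of local coordinates. Therefore $P(R_J<\delta)\ge c\,\phi_{\beta,\ell(J)}(\delta)$. ∎

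For $J=\{j\}$, the quantity $1/R_J$ is the norm of row $j$ of $Q^{-1}$. We conclude that

$$1/\|Q^{-1}\|\ \text{ has type }(\beta,\ell),\qquad \ell=\text{depth of }Q. \tag{3.5}$$

## 4. Bipartite lattices

On a bipartite lattice,

$$H=\begin{pmatrix}0&M\\ M^\dagger&0\end{pmatrix},\qquad \|H^+\|=\|M^+\|. \tag{4.1}$$

Let $D$ be the set of sites left uncovered by at least one maximum matching. Let $A$ be the set of their neighbors, and call the remaining sites the *core*. For $S\subset A$, let $\partial S$ be the set of its neighbors in $D$.

The Dulmage-Mendelsohn theorem [14] states that no bond joins two sites of $D$, that the core has a perfect matching, and that $|\partial S|>|S|$ for every nonempty $S\subset A$. If $\Gamma$ has a dimer covering, the core is the whole lattice.

For $j\in A$ we put

$$k_j=1+\min\{\,|\partial S|-|S|\ :\ j\in S\subset A\,\}\ \ge2, \tag{4.2}$$

where $S$ lies in the sublattice of $j$. The function $|\partial S|-|S|$ is submodular, so the union $S_j$ of all minimizing sets is itself minimizing.

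Form the pattern with rows $\partial S_j$ and columns $S_j$, and replace the column $j$ by a set $J$ of $k_j$ copies of it. This pattern is square, and it has a perfect matching by Hall's theorem. We define $\ell_j$ to be its number $\ell(J)$ from (2.3).

**Theorem 1.** *Let $\Gamma$ be a finite bipartite lattice with at least one bond, with the Gaussian or box distribution of section two. Then there is a constant $0<C<\infty$ such that*

$$\rho(E)\sim C\,|E|^{\beta k-1}\ln^{\ell-1}(1/|E|)\qquad(E\to0). \tag{4.3}$$

*(a) If the core is not empty, then $k=1$ and $\ell$ is the depth of the core.*

*(b) If the core is empty, then $k=\min_{j\in A}k_j$. The integer $\ell$ is the largest among the numbers $\ell_j$ with $k_j=k$, and the numbers $\ell_i+\ell_j$ for bonds $ij$ inside $A$ with $k_i=k_j=k$.*

*Proof.* We order the rows as ($A$, core, $D$) and the columns as ($D$, core, $A$). Then

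$$M=\begin{pmatrix}W&X_1&X\\0&Q&X_2\\0&0&T\end{pmatrix}. \tag{4.4}$$

Almost surely $Q$ is invertible, and $T$ and $W^\dagger$ have full column rank. The kernel of $M$ is that of $W$, and its cokernel is that of $T$. Inverting on their orthogonal complements, we find

$$M^+=\begin{pmatrix}W^+&-W^+X_1Q^{-1}&W^+(X_1Q^{-1}X_2-X)T^+\\0&Q^{-1}&-Q^{-1}X_2T^+\\0&0&T^+\end{pmatrix}. \tag{4.5}$$

*Case (a).* The entries are bounded, so $\|Q^{-1}\|\ge c$ and $1+\|T^+\|\le C/\operatorname{vol}T$, and similarly for $W$. Hence

$$\|Q^{-1}\|\le\|M^+\|\le \frac{C\,\|Q^{-1}\|}{\operatorname{vol}W^\dagger\ \operatorname{vol}T}. \tag{4.6}$$

The three matrices are independent. By Lemma 2, the two volumes have finite inverse moments of order $\beta$. Equation (3.5) and the second product rule show that $s$ has type $(\beta,\ell)$, and Lemma 1 applies.

*Case (b).* Let $d_j$ be the distance of column $j$ of $T$ from the span of the other columns. Row $j$ of $T^+$ has norm $1/d_j$. On the other sublattice we define $d_j$ in the same way from $W^\dagger$. We claim that

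$$d_j\ \text{ has type }(\beta k_j,\ell_j). \tag{4.7}$$

To prove this, let $\widetilde T$ be $T$ with column $j$ replaced by $k_j$ independent copies, and put

$$R=\operatorname{vol}\widetilde T/\operatorname{vol}T_{-j}.$$

We first find the type of $R$. Placing the rows $\partial S_j$ and the columns coming from $S_j$ first, we have

$$\widetilde T=\begin{pmatrix}\widetilde Q&Y\\0&T'\end{pmatrix},$$

where $\widetilde Q$ has the square pattern which defines $\ell_j$. Since $S_j$ is the largest minimizing set, $T'$ satisfies the hypothesis of Lemma 2. Moreover $\operatorname{vol}\widetilde T=|\det\widetilde Q|\operatorname{vol}T'$, and

$$\operatorname{vol}\widetilde Q_{-J}\,\operatorname{vol}T'\le\operatorname{vol}T_{-j}\le C\operatorname{vol}\widetilde Q_{-J}.$$

With $R_J$ formed from $\widetilde Q$, this gives $c\,R_J\operatorname{vol}T'\le R\le R_J$. By Lemma 4 and the second product rule, $R$ has type $(\beta,\ell_j)$.

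Next we compare $d_j$ with $R$. By homogeneity we may take column $j$ and its copies uniform in the unit ball of their coordinate space. Project this space orthogonally onto the complement of the span of the other columns.

By Hall's theorem, $q$ copies of column $j$ are independent modulo the other columns exactly when $q\le k_j$. The projection therefore has rank $k_j$ almost surely. Let $\theta_1,\dots,\theta_{k_j}\le1$ be its nonzero singular values, and let $\Theta$ be their product.

By rotation invariance, $R=\Theta\,|\det G|$, where $G$ is a $k_j\times k_j$ matrix independent of $\Theta$. The density of $G$ is bounded, has compact support, and is bounded below near zero. Thus $P(|\det G|<x)\asymp\min(1,x^\beta)$, and

$$P(R<\delta)\asymp\big\langle\min(1,\delta/\Theta)^\beta\big\rangle,\qquad P(d_j<\varepsilon)\asymp\Big\langle\prod_{q=1}^{k_j}\min(1,\varepsilon/\theta_q)^\beta\Big\rangle. \tag{4.8}$$

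For $\varepsilon\le1$ we have $\prod_q\max(\varepsilon,\theta_q)\le\max(\varepsilon,\Theta)$. Consequently

$$\varepsilon^{k_j-1}\min(1,\varepsilon/\Theta)\le\prod_q\min(1,\varepsilon/\theta_q)\le\min(1,\varepsilon^{k_j}/\Theta).$$

Inserting this in (4.8), we obtain

$$c\,\varepsilon^{\beta(k_j-1)}P(R<\varepsilon)\le P(d_j<\varepsilon)\le C\,P(R<\varepsilon^{k_j}). \tag{4.9}$$

Both sides are of order $\phi_{\beta k_j,\ell_j}(\varepsilon)$, which proves (4.7).

Finally, when the core is empty, the only parts of $M^+$ are $W^+$, $T^+$ and $-W^+XT^+$. Thus $\|M^+\|$ is at least $1/d_j$ for each $j\in A$. It is at most a constant times the largest of the numbers $1/d_j$ and $1/(d_id_j)$, where $ij$ runs over the bonds inside $A$.

For such a bond, the coefficient of $X_{ij}$ in $W^+XT^+$ has norm $1/(d_id_j)$. By the triangle inequality, $\|M^+\|\ge|X_{ij}|/(d_id_j)$ holds for at least one of the two equally likely values $\pm X_{ij}$. Therefore

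$$P(s<\varepsilon)\asymp\sum_{j\in A}P(d_j<\varepsilon)+\sum_{\text{bonds }ij\text{ in }A}P(d_id_j<\varepsilon). \tag{4.10}$$

In the last sum $d_i$ and $d_j$ are independent, since they belong to opposite sublattices. The product rules and (4.7) show that $s$ has type $(\beta k,\ell)$. Lemma 1 completes the proof. ∎

For complex hopping on a finite bipartite lattice, $\rho(E)$ thus always tends to zero. For real hopping it tends to zero if the core is empty, to a positive constant if the depth of the core is one, and to infinity otherwise. The depth exceeds one exactly when some bond of the core belongs to no dimer covering of the core.

Let us test (4.3) on a full $n\times(n+\nu)$ matrix. We find $k=\nu+1$ and $\ell=1$, which is the known behavior $|E|^{\beta(\nu+1)-1}$ of the chiral ensembles [7].

**The even chain.** An open chain of $L=2n$ sites has a single dimer covering. Each dimer is a block, and the blocks form a chain. Hence $\ell=n$. The complex twelve-site chain of [1] has $\rho(E)\sim C|E|\ln^5(1/|E|)$.

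For real hoppings $h_i$ uniform on $(-1,1)$ we can also find the constant. The corner element of $M^{-1}$ is $\pm h_2h_4\cdots h_{2n-2}/(h_1h_3\cdots h_{2n-1})$. All other elements have fewer factors in the denominator, so their tails carry a lower power of the logarithm. They affect neither the leading tail of $\|M^{-1}\|$ nor that of the number of large singular values. The mean modulus of the numerator is $2^{1-n}$, and so

$$\rho(E)\sim\frac{\ln^{n-1}(1/|E|)}{L\,2^{n-1}(n-1)!}. \tag{4.11}$$

For the ten-site chain in Fig. 3 of [1], this is $\ln^4(1/|E|)/3840$.

**The rectangle.** A rectangle with both sides at least two and an even number of sites has a closed path visiting every site once. Alternate bonds of this path form a dimer covering, and the other bonds make the directed graph strongly connected. Hence $\ell=1$. For real hopping $\rho(E)$ has a finite positive limit, and for complex hopping it vanishes linearly. On such lattices, the divergence suggested in [1] can only develop as the size tends to infinity.

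**Lattices of matrices.** If the lattice has a dimer covering, replacing each site by $N$ orbitals enlarges the blocks but does not change their order. The exponents are then independent of $N$.

With an empty core they can depend on $N$. For an open chain of $2n+1$ sites, $A$ consists of the even sites and $k=N+1$. The pattern which defines $\ell_j$ has $n$ blocks, in two chains leaving the site $j$ to the left and to the right. Two disjoint paths visit them all, so

$$\rho(E)\sim C|E|^{\beta(N+1)-1}\ln^{n-1}(1/|E|). \tag{4.12}$$

The number of paths can also limit the logarithm. Take two sites which are both joined to a site $j$ and to $q$ further sites, and give each of these $q$ sites one private neighbor. Again $k=N+1$. The $q$ further blocks are incomparable, so each path visits at most one of them, and $\ell=1+\min(q,N+1)$.

## 5. Non-bipartite lattices

We now allow odd cycles and site energies. We assume that the pattern of $H$ itself, as a square matrix, has a perfect matching. This is equivalent to $H$ being almost surely invertible. Indeed, a perfect matching is a permutation of the sites along bonds. We split its even cycles into dimers, and put the value $1$ on the dimers, loops and odd cycles. The result is an invertible real symmetric matrix.

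We apply the block decomposition of section two to the pattern of $H$. Transposition maps each block $b$ to a block $b^*$, and it reverses the order. An *orbit* is either a *pair* $\{b,b^*\}$ with $b\ne b^*$, or a *self-conjugate* block $b=b^*$. Different orbits involve independent variables. Let

* $\ell$ be the largest number of blocks in a chain,
* $m$ be the largest number of complete orbits in a chain,
* $p$ be the largest number of complete pairs in a chain.

**Theorem 2.** *Let $\Gamma$ be a finite lattice with the Gaussian or box distribution of section two, and suppose that $H$ is almost surely invertible. As $E\to0$ the following hold, with $0<C<\infty$.*

*(a) If $m=0$, then $\rho(E)\sim C|E|^{\beta-1}\ln^{\ell-1}(1/|E|)$.*

*(b) If $\beta=2$ and $m\ge1$, then $\rho(E)\sim C\ln^{m-1}(1/|E|)$.*

*(c) If $\beta=1$ and $p\ge1$, then $\rho(E)\sim C|E|^{-1/2}\ln^{p-1}(1/|E|)$.*

*(d) In the remaining case, $\beta=1$, $p=0$ and $m\ge1$, one has $\rho(E)=O(|E|^{-1/2+\eta})$ for some $\eta>0$.*

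A block with $b\ne b^*$ has independent entries, and Lemma 2 applies to it. The self-conjugate blocks need a separate estimate.

**Lemma 5.** *Let $b=b^*$. For $\beta=2$, $P(|\det H_b|<\delta)\le C\delta$. For $\beta=1$, $P(|\det H_b|<\delta)\le C\delta^{1/2+\eta}$ with some $\eta>0$.*

*Proof for $\beta=2$.* We compare real and complex volumes by resolution of singularities, as in [15]. The function $f=\det H_b$ is a real polynomial in the real coordinates of $H_b$. Its complexification is the determinant of the same pattern with independent complex entries. By Lemma 2, the complex volume of $\{|f|<\delta\}$ in any bounded set is $O(\delta^2)$.

Hironaka's theorem gives a proper birational map from a smooth variety, defined over $\mathbb R$, with the following property. Near each real point there are real coordinates $y$ in which $f$ and the Jacobian are nonvanishing factors times $\prod y_i^{a_i}$ and $\prod y_i^{c_i-1}$.

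At a point where $f$ vanishes, let $\lambda=\min_{a_i>0}c_i/a_i$, and suppose that the minimum is attained $q$ times. The real contribution of the chart is of order $\phi_{\lambda,q}(\delta)$. The same coordinates are holomorphic coordinates at this point, and the complex contribution is of order $\phi_{2\lambda,q}(\delta)$.

The latter is $O(\delta^2)$, so either $\lambda>1$ or $\lambda=q=1$. In both cases the real contribution is $O(\delta)$. By properness, finitely many charts suffice.

*Proof for $\beta=1$.* The polynomial $f=\det H_b$ has degree at most two in each variable. Let $C_{ii}$ be its principal cofactors. They are nonzero polynomials, by property 2 and the construction at the beginning of this section. A Schur complement shows that the discriminant of $f$ is $4C_{ii}C_{jj}$ with respect to $H_{ij}$, and $C_{ii}^2$ with respect to $H_{ii}$.

We prove the estimate for every nonzero polynomial of degree at most two in each variable whose discriminants are all nonzero. We use induction on the number of variables, starting from a constant. Write $f=f_2x^2+f_1x+f_0$, and put $\Delta=f_1^2-4f_2f_0$ and $F=\max|f_i|$. On a bounded interval of $x$,

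$$\big|\{x:|f|<\delta\}\big|\le C\min\Big(\sqrt{\delta/F},\ \delta/\sqrt{|\Delta|}\Big). \tag{5.1}$$

The first bound is the Remez inequality. It implies the second when $\delta\ge|\Delta|/8F$. For smaller $\delta$, the second follows from $(\partial_xf)^2=\Delta+4f_2f$. Interpolating between the two bounds, we get for $0<t<1$

$$P(|f|<\delta)\le C\,\delta^{(1+t)/2}\,\big\langle F^{-(1-t)/2}\,|\Delta|^{-t/2}\big\rangle. \tag{5.2}$$

For a generic fixed $x_0$, the polynomial $f(x_0,\cdot)$ satisfies the induction hypothesis, and $F\ge c|f(x_0,\cdot)|$. Thus $F$ has a finite inverse moment of some order larger than $1/2$. The nonzero polynomial $\Delta$ has a finite inverse moment of some positive order. By Hölder's inequality the average in (5.2) is finite for small $t$. ∎

*Proof of Theorem 2.* We begin with the upper bounds. The inequality (3.4) is algebraic and does not use independence. It gives

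$$\|H^{-1}\|\le C\sum_{\text{chains }B}\ \prod_{b\in B}|\det H_b|^{-1}. \tag{5.3}$$

In each term we collect the factors by orbits. The resulting variables $x$ are independent, and Lemmas 2 and 5 give the following bounds on $P(x<\delta)$.

| Part of the orbit in $B$ | $x$ | $\beta=2$ | $\beta=1$ |
|---|---|---|---|
| one member of a pair | $\lvert\det H_b\rvert$ | $C\delta^2$ | $C\delta$ |
| a complete pair | $\lvert\det H_b\rvert^2$ | $C\delta$ | $C\delta^{1/2}$ |
| a self-conjugate block | $\lvert\det H_b\rvert$ | $C\delta$ | $C\delta^{1/2+\eta}$ |

By the product rules, $P(s<\varepsilon)$ is at most a constant times $\phi_{\beta,\ell}(\varepsilon)$, $\phi_{1,m}(\varepsilon)$ and $\phi_{1/2,p}(\varepsilon)$ in cases (a), (b) and (c). In case (d) it is $O(\varepsilon^{1/2+\eta})$, after decreasing $\eta$. By Lemma 1, it remains to prove the matching lower bounds in the first three cases.

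*Case (a).* Take a longest chain $b_1<\dots<b_\ell$, and let $I$ be the set of all blocks $c$ with $b_1\le c\le b_\ell$. If both $c$ and $c^*$ belonged to $I$, we would have $b_1\le c\le b_1^*$, contrary to $m=0$. The rows and the columns of the submatrix $H_I$ therefore belong to disjoint sets of sites, and its entries are independent.

Since $I$ is an interval, its blocks can be made consecutive in the triangular form. Thus $H_I^{-1}$ is a submatrix of $H^{-1}$. The depth of $H_I$ is $\ell$, and (3.5) gives the lower bound.

*Case (b).* Let $B=B^*$ be a chain made of $m$ orbits. A single directed path visits all its blocks, so Lemma 3 applies with $f$ a cofactor of $H$. The space $Z$ is invariant under Hermitian conjugation. Its Hermitian elements therefore span it over $\mathbb C$, and the generic point in Lemma 3 can be chosen Hermitian.

Near this point $s\le|\det H|/|f|\le C\prod_{b\in B}|\det H_b|$. The determinants provide one complex local coordinate $z$ for each pair, and one real local coordinate $x$ for a self-conjugate block. They enter the product as $|z|^2$ and $|x|$, both of type $(1,1)$. Hence $P(s<\varepsilon)\ge c\,\phi_{1,m}(\varepsilon)$.

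*Case (c).* There is a chain $b_1<\dots<b_p<b_p^*<\dots<b_1^*$. Let $I$ be the set of blocks $c\le b_p$. It contains no complete orbit, since $c,c^*\le b_p$ would imply $b_p^*\le b_p$. The sites $U$ of its columns and the sites $U'$ of its rows are thus disjoint, and all neighbors of $U$ lie in $U'$. In the order ($U$, the other sites, $U'$),

$$H=\begin{pmatrix}0&0&Q^{\mathsf T}\\0&H_0&Y\\Q&Y^{\mathsf T}&X\end{pmatrix},\qquad (H^{-1})_{UU}=Q^{-1}\,\Sigma\,(Q^{-1})^{\mathsf T}, \tag{5.4}$$

where $Q=H_I$ has independent entries, and $\Sigma=Y^{\mathsf T}H_0^{-1}Y-X$ does not involve $Q$.

Let $i$ be a column of $b_p$. The row $i$ belongs to $b_p^*$, so a directed path leads from column $i$ to row $i$. The symmetric pattern with the site $i$ removed therefore has a perfect matching, and $(H^{-1})_{ii}$ is not identically zero.

Row $i$ of $Q^{-1}$ is supported on the rows of $b_p$, because $b_p$ is the top block of $I$. Hence the quadratic form $\Sigma$ is generically nonzero on these rows. We fix such values of $H_0,X,Y$ inside the box. We also fix a real vector $\chi$, whose support is exactly this set of rows, with $\chi^{\mathsf T}\Sigma\chi\ne0$.

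Now apply Lemma 3 to $Q$, with a path through $b_1,\dots,b_p$ starting at a column $j$ of $b_1$. After rescaling rows, we obtain a real matrix $Q_0$ of corank one with left null vector $\chi$. Row $j$ of its adjugate is a nonzero multiple of $\chi^{\mathsf T}$. By (5.4), near this point

$$|(H^{-1})_{jj}|\ge \frac{c}{(\det Q)^2}\ge c'\prod_{q=1}^p\frac1{(\det Q_{b_q})^2}. \tag{5.5}$$

The $p$ determinants are real local coordinates, and so $P(s<\varepsilon)\ge c\,\phi_{1/2,p}(\varepsilon)$. ∎

As a first example, take the two-state Hamiltonian of [1] with only one of its two diagonal matrices present. The hopping matrix and its conjugate form a pair of blocks, and the diagonal matrix links them. Thus $m=p=1$. For every $N$, the density has a finite positive limit in the complex case and diverges as $|E|^{-1/2}$ in the real case.

As a second example, take a triangle with a tail of $q$ sites. Then $m=\lfloor q/2\rfloor+1$ and $p=\lceil q/2\rceil$, so that

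$$\rho(E)\sim C\ln^{\lfloor q/2\rfloor}\frac1{|E|}\quad(\beta=2),\qquad \rho(E)\sim \frac{C}{|E|^{1/2}}\ln^{\lceil q/2\rceil-1}\frac1{|E|}\quad(\beta=1,\ q\ge1). \tag{5.6}$$

For $q=0$ the complex density is finite, in line with the absence of a pole for the three-site lattice in [1]. A tail of two sites already makes it diverge.

Case (a) also occurs without a sublattice symmetry. A triangle with one extra site attached to each corner has $m=0$ and $\ell=2$.

## 6. Discussion

We have determined the two band center exponents of every finite bipartite lattice with Gaussian or box distributed hopping. They depend on $\beta$ and on the dimer configurations, and not on the widths of the distributions. Each block has a determinant with bounded probability density near zero. A logarithm arises whenever several blocks can become singular together and act on the same eigenvalue. When the core is empty, this is decided by $k$ disjoint paths instead of one. The rule resembles the invariants of partial orders and acyclic graphs studied by Greene and Gansner [16].

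The order of limits matters, as it does for the single matrix in [1]. On a bipartite lattice with a dimer covering, a chain of several blocks gives a power of $1/|E|$ when $N\to\infty$ is taken first [2]. At fixed $N$ the same chain gives only a power of the logarithm, multiplying the factor $|E|^{\beta-1}$ of a single block.

Our estimates are not uniform in the size of the lattice, and they do not determine the singularity in infinite volume. Two finite cases are also left open. One is a non-bipartite lattice with exact zero modes. The other is case (d) of Theorem 2, where we have proved only that the singularity is weaker than $|E|^{-1/2}$ by a power.
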